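# WHEN IS MAXIMUM LIKELIHOOD ESTIMATION OF PRODUCTION AND COST FUNCTIONS A CONVEX PROGRAM?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We classify the multiplicative error laws under which a monotone concave production function, or a monotone convex cost function, can be estimated nonparametrically by convex programming. The density of the log error is assumed to be continuous, positive and strictly unimodal. Maximum likelihood is a convex program if the negative log-likelihood is convex in a Box–Cox transform of the fitted value, with power at most one for production and at least one for cost. For every other such law it has nonglobal local optima on some datasets and is NP-hard, even with two explanatory variables. In particular, lognormal errors make the production problem convex and the cost problem NP-hard.

## 1. INTRODUCTION

Regression under a concavity constraint goes back to Hildreth (1954). Afriat (1972) expressed concavity in several inputs by finitely many linear inequalities, so that least squares with additive errors is a quadratic program (Kuosmanen, 2008; Seijo and Sen, 2011). Errors in production data, however, are usually taken to be multiplicative. The likelihood then involves the logarithm of the fitted value, and the usual formulation is no longer convex.

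The literature has responded in two ways. Allon *et al.* (2007) changed the error law. They replaced the lognormal loss $(\ln\sigma)^2$, where $\sigma$ is the ratio of fitted to observed output, by convex entropic losses such as $\sigma+\sigma^{-1}-2$. They also doubted that the composed-error likelihood of Banker and Maindiratta (1992) could be maximized in practice, partly because it leads to a nonconvex program. Kuosmanen and Kortelainen (2012) kept the lognormal loss and turned to general nonlinear solvers. This remains the practice for both production and cost functions (Dai *et al.*, 2024, 2025), including applications to electricity regulation (Kuosmanen, 2012).

In this paper we ask which error laws really have to be given up for the sake of computation. For symmetric, continuous, strictly unimodal laws the answer is short. The production problem is convex when the log error has a log-concave density, and is NP-hard otherwise. The cost problem is convex when the loss is convex in $\sigma$, and is NP-hard otherwise. Thus the restriction adopted by Allon *et al.* is unnecessary for the production functions that they studied, but is exactly what cost functions require. Our theorem also covers asymmetric laws.

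The convex half of the argument has classical ingredients. Power means of order at most one preserve concavity (Hardy *et al.*, 1934), and logarithmic substitution underlies geometric programming (Duffin *et al.*, 1967). The closest work is in portfolio theory: Pal and Wong (2016) use the logarithmic form of the supergradient inequality, and Campbell and Wong (2022) optimize over a convex set of exponentially concave functions. We have not found these facts applied to the present estimators.

The main work lies in the converse. Some revealed preference fit indices are known to be NP-hard to compute (Smeulders *et al.*, 2014), but we know of no such result for these likelihoods. Ours has three features. First, it applies to every law in our class that the convex method misses. Second, two explanatory variables suffice, which we show by means of Schnyder's (1989) characterization of planar graphs. Third, with three variables even the average log-likelihood cannot be maximized to within a fixed constant, unless P = NP.

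Our concern throughout is computation on a given sample. The hardness results are worst-case statements, and they do not imply that any published estimate is wrong.

Section 2 states the classification. Section 3 derives the convex program and Section 4 proves hardness. Section 5 treats familiar error laws, and Section 6 concludes. Appendix A establishes the running time, and Appendix B deals with a single explanatory variable.

## 2. MAXIMUM LIKELIHOOD ESTIMATION

The data are pairs $(x_i,y_i)$, $i=1,\dots,N$, with $x_i\in\mathbb R^n_{++}$ and $y_i>0$. Repeated observations are allowed. In statements about computation the data are rational. The model is

$$\ln y_i=\ln f(x_i)+\varepsilon_i \tag{1}$$

where the errors are independent with density $g$. Let $\mathcal F_1$ be the class of concave nondecreasing functions $\phi:\mathbb R^n_+\to\mathbb R_+$ with $\phi(0)=0$. Let $\mathcal F_{-1}$ be the corresponding class of convex functions. We treat both at once, writing $\kappa=1$ for *production* and $\kappa=-1$ for *cost*. In the latter case $x_i$ is a vector of outputs and $y_i$ is expenditure.

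Put $\theta(\sigma):=\ln g(0)-\ln g(-\ln\sigma)$. Our only standing assumption is the following.

**(A.1)** The loss $\theta$ is continuous on $(0,\infty)$, strictly decreasing on $(0,1]$ and strictly increasing on $[1,\infty)$. It vanishes at 1 and tends to infinity at $0$ and $\infty$.

Both classes are cones, so placing the mode of $g$ at zero only rescales the estimate. A *fit* is a positive vector $\hat y=(\phi(x_1),\dots,\phi(x_N))$ with $\phi\in\mathcal F_\kappa$. The maximum likelihood (ML) problem is

$$\operatorname{Min}\ \Theta(\hat y):=\sum_{i=1}^N\theta(\hat y_i/y_i)\quad\text{over all fits }\hat y \tag{2}$$

Let $B_p(t):=(t^p-1)/p$ be the Box–Cox transformation, with $B_0:=\ln$.

**Definition 2.1** The loss is *$p$-convex* if $\theta(\sigma)$ is a convex function of $B_p(\sigma)$. The set of such $p$ is denoted by $P(\theta)$.

Thus 1-convexity is ordinary convexity, and 0-convexity is log-concavity of $g$. The dividing condition is:

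**(C)** There exists $p\in P(\theta)$ with $p\le1$ (production) or $p\ge1$ (cost).

We call $\theta$ *efficiently computable* if, for rational $\sigma$, it can be evaluated to within $2^{-k}$ in time polynomial in $k$ and the bit length of $\sigma$.

**Theorem 2.1** *Fix $\kappa$ and a loss satisfying (A.1).*

*(i) Suppose that (C) holds. Then (2) is equivalent to the convex program (5) below, and every local minimum is global. If $p$ is rational and $\theta$ is efficiently computable, a fit within $\epsilon$ of the minimum can be found in time polynomial in the length of the data and $\ln(1/\epsilon)$.*

*(ii) Suppose that (C) fails. Then for every $n\ge1$ some dataset has a local minimum that is not global. Moreover, there is a constant $c>0$ such that it is NP-hard to find a fit within $c$ of the minimum for each fixed $n\ge2$, and within $cN$ of the minimum for each fixed $n\ge3$.*

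We first record the structure of $P(\theta)$. Let $P_-$ and $P_+$ be the sets of $p$ for which $\theta$ is $p$-convex on $(0,1]$ and on $[1,\infty)$, respectively.

**Lemma 2.1** *The set $P(\theta)$ is an interval, possibly empty. If (C) fails, at least one of the following holds:*

*(a) $\theta$ is not convex on $(0,1]$ (when $\kappa=1$), or on $[1,\infty)$ (when $\kappa=-1$);*

*(b) some $p$ belongs to neither $P_-$ nor $P_+$.*

*Proof* A function that is convex on each side of its minimum is convex, so $P(\theta)=P_-\cap P_+$. For $q<p$ the map $B_p\circ B_q^{-1}$ is increasing and convex. By the monotonicity of $\theta$, the set $P_+$ is therefore closed under decreasing $p$, and $P_-$ under increasing $p$. Hence their intersection is an interval.

Both sets are closed, being defined by three-point inequalities that are continuous in $p$. Neither is all of $\mathbb R$. Indeed, $p\in P_+$ implies $\theta(2)\le\theta(3)B_p(2)/B_p(3)$, which fails as $p\to\infty$. The points $1/2$ and $1/3$ serve for $P_-$ as $p\to-\infty$. If $P(\theta)$ is empty, (b) now follows from the connectedness of $\mathbb R$.

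Suppose that $P(\theta)$ is nonempty and (C) fails. If $\kappa=1$, then $P(\theta)\subset(1,\infty)$, so $1\in P_+$ and consequently $1\notin P_-$. If $\kappa=-1$, then $1\in P_-$ and $1\notin P_+$. This is (a). □

**Corollary 2.1** *Suppose that (A.1) holds and $g$ is even. Then (C) holds for production if and only if $g$ is log-concave, and for cost if and only if $\theta$ is convex.*

*Proof* Since $\theta(1/\sigma)=\theta(\sigma)$, the interval $P(\theta)$ is symmetric about zero. □

## 3. ESTIMATION AS A CONVEX PROGRAM

### 3.1. The Afriat Inequalities

A positive vector $\hat y$ is a fit if and only if there are slopes $\beta_k\in\mathbb R^n_+$ such that, for all $i$ and $k$,

$$\kappa\,[\hat y_i-\hat y_k-\beta_k^T(x_i-x_k)]\le0,\qquad \kappa\,[\beta_k^Tx_k-\hat y_k]\le0 \tag{3}$$

For necessity, take a supergradient or subgradient at $x_k$ and apply its defining inequality at $x_i$ and at the origin. For sufficiency, consider the affine functions $\hat y_k+\beta_k^T(x-x_k)$. When $\kappa=1$, take the minimum of these and a steep linear function. When $\kappa=-1$, take the maximum of these and zero.

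The fits thus form the positive part of a polyhedron. By (A.1), the minimum in (2) is attained.

### 3.2. A Change of Variables

We transform the slopes together with the fitted values:

$$z_k:=B_p(\hat y_k),\qquad q_k:=\hat y_k^{\,p-1}\beta_k \tag{4}$$

Here $z_k$ ranges over the open interval $B_p((0,\infty))$. Define

$$D_p(z,z'):=(1+pz')\left[\left(\frac{1+pz}{1+pz'}\right)^{1/p}-1\right],\qquad D_0(z,z'):=e^{z-z'}-1$$

so that $D_p(z_i,z_k)=\hat y_k^{\,p-1}(\hat y_i-\hat y_k)$. Multiplying (3) by $\hat y_k^{\,p-1}$ turns (2) into

$$\begin{aligned}\operatorname*{Min}_{z,\ q\ge0}\quad&\sum_{i=1}^N\theta\big(B_p^{-1}(z_i)/y_i\big)\\ \text{subject to}\quad&\kappa\,[D_p(z_i,z_k)-q_k^T(x_i-x_k)]\le0,&&i,k=1,\dots,N\\ &\kappa\,[q_k^Tx_k-1-pz_k]\le0,&&k=1,\dots,N\end{aligned} \tag{5}$$

This program has the same number of variables and constraints as (3).

**Proposition 3.1** *If $p$ satisfies (C), then (5) is a convex program and every local minimum of (2) is global. If $\theta$ is also differentiable, every Karush–Kuhn–Tucker (KKT) point of the problem of minimizing $\Theta$ subject to (3) and $\beta\ge0$ is a global minimum.*

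*Proof* We have $B_p(t/y)=y^{-p}B_p(t)+B_p(1/y)$, so $p$-convexity makes the objective convex in $z$.

The function $D_0$ is convex. For $p\ne0$, the function $D_p$ is the perspective of $s\mapsto s^{1/p}-1$, composed with an affine map. It is therefore convex for $p\le1$ and concave for $p\ge1$. In either case of (C), $\kappa D_p$ is convex. The remaining terms of the constraints are affine.

It follows that the image of the set of fits under $B_p$ is convex, which gives the claim about local minima. Finally, (4) is a diffeomorphism, and each constraint has been multiplied by a smooth positive function. Both operations preserve KKT points, and KKT points of a convex program are global minima. □

Together with Appendix A, this proves Theorem 2.1(i).

**Remark** The proposition remains true if the intercept constraints are dropped, as in the program that Allon *et al.* solve. It also remains true if they are imposed as equalities, which gives constant returns to scale.

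## 4. ESTIMATION AS A COVERING PROBLEM

We reduce from minimum vertex cover. We first build datasets in which the shape constraint acts only along the edges of a given graph. We then show that the failure of (C) supplies a two-state switch to place at each vertex.

### 4.1. Datasets That Encode a Graph

**Definition 4.1** Linear orders numbered $0,\dots,n$ on the vertices of a graph $G=(V,E)$ *represent* $G$ if:

**(R.1)** for distinct vertices $v,w$, some order places $w$ above $v$;

**(R.2)** for every edge $uv$ and vertex $w\notin\{u,v\}$, some order places $w$ above both $u$ and $v$.

Every planar graph is represented by three orders, which can be found in polynomial time (Schnyder, 1989, 1990). A larger number of orders can always be obtained by repetition.

We call the vertices and edges *sites*, and regard each site as a set of one or two vertices.

**Lemma 4.1** *Fix $n\ge1$ and a finite set $\mathcal T\subset(0,\infty)$. Given a graph represented by $n+1$ orders, one can compute in polynomial time rational points $x_s\in\mathbb R^n_{++}$ and numbers $b_s>0$, indexed by the sites, with the following properties.*

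*(a) For every $\phi\in\mathcal F_\kappa$, the values $t_s:=\phi(x_s)/b_s$ satisfy*

$$\kappa\,(t_u+t_v-2t_{uv})\le0\quad\text{for every edge }uv \tag{6}$$

*(b) Every assignment of values $t_s\in\mathcal T$ that satisfies (6) and*

$$\max(t_u,t_v)<2t_{uv}\quad\text{for every edge }uv \tag{7}$$

*arises in this way from some $\phi\in\mathcal F_\kappa$.*

*Proof* Let $r_j(v)\in\{1,\dots,|V|\}$ be the rank of $v$ in order $j$. Let $R$ be a large integer, depending only on $n$ and $\mathcal T$. Define vectors with coordinates $0,\dots,n$ by

$$X_v:=\begin{cases}(R^{r_0(v)},R^{r_1(v)},\dots,R^{r_n(v)}),&\kappa=1\\ R^{-r_0(v)}(1,R^{r_1(v)},\dots,R^{r_n(v)}),&\kappa=-1\end{cases}\qquad X_{uv}:=\tfrac12(X_u+X_v)$$

Write $X_s=(1,\xi_s)/b_s$, which defines $b_s$ and $\xi_s$. Put $x_s:=\xi_s$ if $\kappa=1$. If $\kappa=-1$, put $x_s:=K\mathbf 1-\xi_s$, where $K:=R^{|V|+1}$. These points are positive and have polynomial bit length.

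The point $x_{uv}$ is the convex combination of $x_u$ and $x_v$ with weights $b_{uv}/(2b_u)$ and $b_{uv}/(2b_v)$. This proves (a). It also shows that, for an affine function $\ell$, the numbers $\ell[s]:=\ell(x_s)/b_s$ satisfy

$$\ell[uv]=\tfrac12(\ell[u]+\ell[v]) \tag{8}$$

By (3), to prove (b) it suffices to find for each site $s$ an affine $\ell$ with nonnegative slopes such that $\kappa\ell(0)\ge0$, $\ell[s]=t_s$, and $\kappa(\ell[s']-t_{s'})\ge0$ for every site $s'$. Let $m_j:=\max_{v\in s}R^{r_j(v)}$. By (R.1) and (R.2), every vertex $w\notin s$ has $R^{r_j(w)}\ge Rm_j$ for some $j$. Also, every site other than $s$ and its endpoints contains such a vertex.

*Production.* Take $\ell(x)=\alpha_0/m_0+\sum_{j\ge1}\alpha_jx_j/m_j$, so that $\ell[w]=\sum_{j=0}^n\alpha_jR^{r_j(w)}/m_j$.

If $s$ is a vertex $v$, put $\alpha_j=t_v/(n+1)$. If $s=uv$, let $J$ be the set of orders that place $u$ above $v$. By (R.1), $1\le|J|\le n$. Put $\alpha_j=\alpha$ on $J$ and $\alpha_j=\alpha'$ elsewhere. The equations $\ell[u]=t_u$ and $\ell[v]=t_v$ read

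$$|J|\alpha+O(R^{-1})\alpha'=t_u,\qquad O(R^{-1})\alpha+(n+1-|J|)\alpha'=t_v$$

For large $R$ they have a solution, and in both cases all the $\alpha_j$ are at least $\min\mathcal T/(2n)$.

Consequently $\ell[w]\ge2\max\mathcal T$ for every $w\notin s$, once $R$ is large. By (8), $\ell[s']\ge\max\mathcal T$ at every site that contains such a $w$. If $s=uv$, we finish by multiplying $\ell$ by $2t_{uv}/(t_u+t_v)$. This factor is at least one, and it makes $\ell[uv]=t_{uv}$.

*Cost.* Take

$$\ell(x)=m_0\Big(\gamma-\sum_{j=1}^n\alpha_j\frac{K-x_j}{m_j}\Big)$$

If $s$ is a vertex $v$, put $\alpha_j=t_v$ and $\gamma=(n+1)t_v$. If $s=uv$, label the endpoints so that order 0 places $v$ above $u$. Let $J\subset\{1,\dots,n\}$ be the nonempty set of orders that place $u$ above $v$. Put $\alpha_j=\alpha$ on $J$ and $\alpha_j=1$ elsewhere. The equations $\ell[u]=t_u$ and $\ell[v]=t_v$ read

$$\gamma-|J|\alpha=O(R^{-1}),\qquad\gamma-O(R^{-1})\alpha=t_v+n-|J|$$

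For large $R$ they have a solution. In both cases $\gamma$ and all the $\alpha_j$ lie in $[1/C,C]$, where $C$ depends only on $n$ and $\mathcal T$.

Take $R>C^2$. Then $\ell(0)\le m_0(C-R/C)<0$. For $w\notin s$, either order 0 places $w$ above $s$, and then $\ell[w]\le C/R$, or another order does so, and then $\ell[w]<0$.

Increase $R$ until $C/R$ is smaller than $\min\mathcal T$ and than every positive number $2t-t'$ with $t,t'\in\mathcal T$. Then $\ell[w]\le t_w$ at every vertex. An edge $ww'\ne s$ has an endpoint $w\notin s$, so (7) and (8) give

$$\ell[ww']\le\tfrac12(C/R+t_{w'})\le t_{ww'}$$

If $s=uv$, we again multiply $\ell$ by $2t_{uv}/(t_u+t_v)$, which is now at most one. □

### 4.2. Switches

An observation $(x_s,c\,b_s)$ contributes $\theta(t_s/c)$ to the objective. By repeating observations we can give a site any loss of the form

$$a(t)=\sum_l w_l\,\theta(t/c_l) \tag{9}$$

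with positive integer *weights* $w_l$ and positive rational *centers* $c_l$. For the moment we allow positive real weights and centers.

A *gadget* is of one of two kinds. It may be a single vertex, with state $\omega=t$ and loss $A(\omega)=a(t)$. Or it may be an edge and its two endpoints, with state $\omega=(t,t',t'')$ subject to $\kappa(t+t'-2t'')\le0$, and loss $A(\omega)=a(t)+a'(t')+a''(t'')$. Each summand is a nonempty sum of the form (9). We call $t$ the *terminal value*. A state is *regular* if $\max(t,t')<2t''$, and all states of the first kind count as regular.

The sublevel sets of $A$ are compact, uniformly under small changes in the weights and centers. Hence $A$ has minimizers on any nonempty closed set of states. After a sufficiently small change, these stay in any prescribed neighborhood of the old minimizers.

**Lemma 4.2** *If (C) fails, there is a gadget whose minimizers are all regular and whose optimal terminal values do not form an interval.*

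*Proof* Suppose that Lemma 2.1(a) holds. By continuity, the interval named there contains points $\sigma_1\ne\sigma_2$ whose midpoint $m$ satisfies $\theta(\sigma_1)+\theta(\sigma_2)<2\theta(m)$. Consider minimizing $\theta(t)+\theta(t')$ subject to $\kappa(t+t'-2m)\le0$. The only unconstrained local minimum is $(1,1)$, which is infeasible. So every minimizer has $t+t'=2m$, and $t\ne m$ by the choice of $m$.

Now take the gadget with loss $\theta(t)+\theta(t')+w\,\theta(t''/m)$. As $w\to\infty$, its minimizers have $t''\to m$, and $(t,t')$ approaches the compact set of minimizers just described. For large $w$ they are therefore regular, with $t$ and $t'$ strictly on opposite sides of $m$. By symmetry there are optimal terminal values on both sides of $m$, while $m$ is not one.

Suppose instead that Lemma 2.1(b) holds, and put $\psi:=\theta\circ B_p^{-1}$. We cancel the slopes of a rising and a falling nonconvex branch; compare the criterion of Quah and Strulovici (2012) for sums of single-crossing functions.

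On each side of zero, $\psi$ rises above one of its chords $l$. For small $\delta>0$, the function $\psi(z)-l(z)+\delta z^2$ attains its maximum over the chord's interval at an interior point $z_*$. Thus, for some slope $d$,

$$\psi(z)<\psi(z_*)+d\,(z-z_*)\quad\text{for all }z\ne z_*\text{ near }z_*$$

Monotonicity forces $d$ to have the sign of $z_*$. We obtain points $\sigma_-<1<\sigma_+$, the preimages of the two $z_*$ under $B_p$, with slopes $d_-<0<d_+$.

Choose $w>0$ such that $d_+\sigma_+^p+wd_-\sigma_-^p=0$. Since $B_p(\sigma t)=B_p(\sigma)+\sigma^pB_p(t)$, the loss

$$a(t):=\theta(\sigma_+t)+w\,\theta(\sigma_-t)$$

has a strict local maximum at $t=1$. Its minima over $(0,1]$ and over $[1,\infty)$ are both smaller than $a(1)$.

If these two minima are equal, we are done. Otherwise let $c$ attain the larger one, and add $\lambda\theta(t/c)$ to $a$. As $\lambda$ increases from zero, the minimum on the side of $c$ stays at $a(c)$. The minimum on the other side increases continuously to infinity, and the value at 1 stays above $a(c)$. For some $\lambda$ there are thus global minimizers on both sides of 1, but not at 1. □

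We next tilt the gadget so that one of two states is slightly preferred.

**Lemma 4.3** *If (C) fails, there are a gadget with integer weights and rational centers, positive rationals $\mu,\nu$, and regular states $\omega^0,\omega^1$ with terminal values $t^0,t^1$, such that:*

*(a) $\omega^1$ minimizes $A$, $\omega^0$ minimizes $A$ over $\{\kappa t\le\kappa\nu\}$, and $\tau:=A(\omega^0)-A(\omega^1)>0$;*

*(b) $\kappa t^0<\kappa\mu<\kappa\nu<\kappa t^1$, $\ \kappa(t^0+t^1)<2\kappa\mu$, and $\max(t^0,t^1)<2\mu$.*

*Proof* Let $A_0$ be the loss from Lemma 4.2. Its optimal terminal values form a compact set with a gap. Call the ends of the gap $e^0,e^1$, where $\kappa e^0<\kappa e^1$. Choose rationals $\mu,\nu$ with

$$\kappa(e^0+e^1)/2<\kappa\mu<\kappa\nu<\kappa e^1,\qquad2\mu>\max(e^0,e^1)$$

Choose $c$ in the gap so near $e^1$ that $\theta(e^1/c)<\theta(e^0/c)$, and put $A_\delta:=A_0+\delta\,\theta(t/c)$.

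As $\delta\downarrow0$, minimizers of $A_\delta$ accumulate only at those minimizers of $A_0$ for which $\theta(t/c)$ is least. These have $t=e^1$. The same argument on $\{\kappa t\le\kappa\nu\}$ shows that the restricted minimizers accumulate only at minimizers of $A_0$ with $t=e^0$.

Fix a small $\delta$. Then all unrestricted and restricted minimizers are regular, and every pair consisting of one of each satisfies (b). These strict inequalities survive a small change to rational weights and centers, after which we clear the denominators of the weights. No unrestricted minimizer lies in $\{\kappa t\le\kappa\nu\}$, so $\tau>0$. □

### 4.3. Proof of Theorem 2.1(ii)

Fix the gadget of Lemma 4.3 and an integer $W$ with $W\theta(\nu/\mu)\ge\tau$. Let $\mathcal T$ consist of $\mu$ and the entries of $\omega^0$ and $\omega^1$. None of these depends on the graph, so the reduction never needs to evaluate $\theta$.

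*Local minima.* Apply Lemma 4.1 to the gadget alone. Its graph is represented by an order and its reverse, so any $n\ge1$ will do. Every fit gives a state, and both $\omega^0$ and $\omega^1$ are given by fits. Since $\kappa t^0<\kappa\nu$, the first is a local minimum, and it is not global.

*The reduction.* Given $G=(V,E)$, place a copy of the gadget at each vertex, with that vertex as terminal. For a gadget of the second kind, this attaches one pendant edge to each vertex. Call the resulting graph $G^+$, and suppose that it is represented by $n+1$ orders. Give each edge $uv\in E$ the loss $W\theta(t_{uv}/\mu)$. Lemma 4.1 produces a dataset with $N=O(|V|+|E|)$.

For any fit, let $U:=\{v\in V:\kappa t_v\le\kappa\nu\}$, and let $E'$ be the set of edges of $G$ with no endpoint in $U$. Each vertex in $U$ has gadget loss at least $A(\omega^1)+\tau$. For $uv\in E'$, inequality (6) gives $\kappa t_{uv}>\kappa\nu$, so this edge has loss at least $\tau$. Hence

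$$\Theta\ge|V|A(\omega^1)+\tau(|U|+|E'|) \tag{10}$$

Adding to $U$ one endpoint of each edge in $E'$ gives a vertex cover of size at most $|U|+|E'|$.

Conversely, given a vertex cover, use $\omega^0$ on the cover and $\omega^1$ elsewhere, and set $t_{uv}=\mu$ on $E$. Conditions (6) and (7) hold by Lemma 4.3, so this assignment comes from a fit. Writing $\operatorname{vc}(G)$ for the size of a smallest cover, we conclude that

$$\min\Theta=|V|A(\omega^1)+\tau\operatorname{vc}(G) \tag{11}$$

By (10), a fit within $\Delta$ of the minimum yields a cover of size at most $\operatorname{vc}(G)+\Delta/\tau$.

*Two variables.* Minimum vertex cover is NP-hard on planar graphs (Garey *et al.*, 1976). If $G$ is planar then so is $G^+$, and Schnyder's theorem supplies three orders. Taking $\Delta=\tau/2$ proves the claim for $n\ge2$.

*Three variables.* For some $\rho>0$ it is NP-hard to find a cover within a factor $1+\rho$ of the smallest in a cubic graph $H$ (Alimonti and Kann, 2000). Let $H$ have $m$ vertices, so that it has $3m/2$ edges and $\operatorname{vc}(H)\ge m/2$.

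Form $G$ by replacing each edge of $H$ with a path of three edges. A cover of $H$ extends to $G$ by adding one inner vertex of each path. Conversely, a cover of $G$ contains an inner vertex of each path, and contains both if it omits both ends; in that case exchange one inner vertex for an end. So covers pass between $H$ and $G$ with a difference of $3m/2$ in size.

At each vertex of $H$, color two of the incident edges of $G$ red and the third blue. Color all middle edges blue. Each color then forms a disjoint union of paths. Every vertex has degree at most one in some color, and giving its pendant edge that color preserves the property.

For each color, list the vertices of $G^+$ path by path, including isolated vertices, and take this order and its reverse. The endpoints of every edge are consecutive in one of the two lists. Hence these four orders represent $G^+$.

Since $N\le C'm$ for a constant $C'$, a fit within $cN$ of the minimum gives a cover of $H$ of size at most $\operatorname{vc}(H)+cC'm/\tau$. Taking $c\le\tau\rho/(2C')$ proves the claim for $n\ge3$. □

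**Remark** Lemma 4.1(a) uses only curvature, so hardness persists without the intercept constraints. The data in that lemma are exponentially spread out. If $n$ may grow and zero coordinates are admitted, this can be avoided. Take the $x_v$ to be unit vectors, $x_{uv}=(x_u+x_v)/2$ and $b_s=1$. For a site $s$, use the linear function with coefficients $t_v$ for $v\in s$, and with all other coefficients equal to $2\max\mathcal T$ (production) or zero (cost). Rescale it for edges as before. The reduction then uses data entries from a fixed finite set, and it holds under constant returns to scale as well.

## 5. APPLICATIONS

Put $h(z):=\theta(e^z)$. When $h$ is twice differentiable, $p$-convexity means that $h''\ge ph'$. Also, a nonzero $p\in P(\theta)$ forces $h$ to grow exponentially in one direction. Hence $P(\theta)=\{0\}$ whenever $h$ is convex and grows polynomially. These facts and Corollary 2.1 give Table I, in which losses are shown up to normalization.

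**Table I. Classification of error laws**

| Error law or loss | $P(\theta)$ | Production | Cost |
|---|---|---|---|
| Lognormal, $(\ln\sigma)^2$ | $\{0\}$ | convex | NP-hard |
| Quantile loss in logarithms | $\{0\}$ | convex | NP-hard |
| Normal and half-normal composed log error | $\{0\}$ | convex | NP-hard |
| Entropic, $\sigma+\sigma^{-1}$ | $[-1,1]$ | convex | convex |
| Gamma, $\ln\sigma+\sigma^{-1}$ | $[-1,0]$ | convex | NP-hard |
| Inverse gamma, $\sigma-\ln\sigma$ | $[0,1]$ | convex | convex |
| Truncated normal factor, $\ln\sigma+(\sigma^{-1}-1)^2/(2s^2)$ | contains $-1$ but not $0$ | convex | NP-hard |
| Student $t$ log error | empty | NP-hard | NP-hard |

The truncated normal row shows that log-concavity is not necessary once symmetry is dropped.

For production with $p=0$, the constraints of (5) are $q_k\ge0$, $q_k^Tx_k\le1$ and

$$e^{z_i-z_k}\le1+q_k^T(x_i-x_k) \tag{12}$$

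The products $q_{kj}x_{kj}$ are the output elasticities. With lognormal errors the objective is $\sum(z_i-\ln y_i)^2$, so (5) is an exponential cone program and the fitted values are unique. By Proposition 3.1, a nonlinear solver that reaches a KKT point of the usual formulation has already found the global optimum.

Some nuisance parameters can be included. Suppose that the log error is $\delta^Tw_i+s\,\varepsilon_i$, with observed covariates $w_i$, unknown $\delta$ and $s>0$, and a known log-concave law for $\varepsilon_i$. In the variables $(z',q',\delta',r):=(z,q,\delta,1)/s$, the objective is

$$\sum_ih(z_i'+\delta'^Tw_i-r\ln y_i)-N\ln r$$

This is convex, and the feasible set is the cone over a convex set. In particular, ML for a production frontier with a composed normal and half-normal log error is convex for each value of the variance ratio. This answers, for that model, the doubt raised about the approach of Banker and Maindiratta.

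For cost functions the picture is different. Condition (C) makes $\theta$ convex on $[1,\infty)$, so that

$$g(-z)\le g(0)\exp\{-\theta(2)(e^z-1)\},\qquad z\ge\ln2$$

Under (A.1), any law whose lower tail is not doubly exponentially light therefore gives an NP-hard cost problem.

## 6. CONCLUSIONS

Entropic losses were introduced into production analysis to make maximum likelihood a convex program. We have shown that, under (A.1), the relevant property is convexity in a Box–Cox scale, and that no other law admits a polynomial-time method unless P = NP. Production and cost models are usually written as the same program with one inequality reversed, yet the standard error laws fall on opposite sides of this boundary.

We have not determined whether hardness persists when the number of variables is fixed and the data lie in a fixed compact subset of the positive orthant. The cost problem with constant returns and a fixed number of outputs also remains open.

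## APPENDIX A

We prove the running time in Theorem 2.1(i). Let $L$ be the length of the data. The letter $M$ denotes computable bounds of size $2^{\operatorname{poly}(L)}$.

We first show that some optimal fit lies in $[1/M,M]^N$. For production, replacing $\phi$ by $\min(\phi,\max_iy_i)$ does not increase $\Theta$. An optimal fit has $\hat y_k\ge y_k$ for some $k$, since otherwise scaling it up would improve it. Furthermore, $\phi(x_i)\ge\lambda\phi(x_k)$ whenever $0<\lambda\le1$ and $\lambda x_k\le x_i$. This gives both bounds.

For cost, choose a linear function $\ell$ with positive rational coefficients of polynomial length and $\ell(x_i)\le y_i$ for all $i$. Replacing $\phi$ by $\max(\phi,\ell)$ does not increase $\Theta$, which gives the lower bound. The loss of $\ell$ is at most $M$, because $\theta$ is efficiently computable. Since $\theta(\sigma)\ge\theta(2)(\sigma-1)$ for $\sigma\ge2$, the upper bound follows.

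Given the fit, choose each $\beta_k$ to be a vertex of the polyhedron defined by (3) and $\beta_k\ge0$. Cramer's rule bounds its entries by $M$.

Identify the variables of observations that have the same $x_i$, and discard the trivial constraints with $i=k$. The function $\sum_jx_j/(1+x_j)$ for production, or $\sum_jx_j^2$ for cost, satisfies all remaining constraints with slack at least $1/M$.

Restrict (5) to a box that contains this point and an optimal solution in its interior, and on which $1/M\le\hat y_i\le M$ and $|q_{kj}|\le M$. The constraints and the inverse of (4) are $M$-Lipschitz there. So is the objective, being convex and bounded by $M$ on a slightly larger box. All of them can be evaluated to any accuracy in polynomial time.

The truncated epigraph of the program is thus a convex body with a known inner ball of radius $1/M$, outer radius $M$, and a polynomial-time weak membership test. Over such a body a linear function can be weakly optimized to accuracy $\epsilon$ in polynomial time (Grötschel *et al.*, 1988, Section 4.3). Run this method with accuracy $\epsilon/M$, move the result slightly toward the strictly feasible point, and round $(\hat y,\beta)$. This gives a rational fit within $\epsilon$ of the minimum. □

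## APPENDIX B

The next result shows that two variables cannot be replaced by one in the hardness statement, unless P = NP. It applies, for example, to the lognormal and Student losses.

**Proposition B.1** *Let $n=1$. Suppose that $\theta$ satisfies (A.1) and is efficiently computable, and that the Lipschitz constant of $h$ on $[-B,B]$ is polynomially bounded in $B$. Then both problems can be solved to within $\epsilon$ in time polynomial in $L$ and $1/\epsilon$.*

*Proof* Some optimal fit lies in $[1/M,M]^N$. Only the upper bound for cost needs a new argument. Let $Y:=\max_iy_i$, and let $d$ be the smallest gap between distinct members of $\{0,x_1,\dots,x_N\}$. Cap the slopes of the polygon through the origin and the fit at $Y/d$. Any value that changes decreases but stays at least $Y$, so $\Theta$ does not increase.

Take the grid of powers of $1+\delta$ covering $[1/M,M]$, with $\delta=\epsilon/\operatorname{poly}(L)$. For production, round the optimal fit down to the grid, and take the least concave majorant of the rounded points and the origin. For cost, round up and take the greatest convex minorant. The resulting polygon is nondecreasing, has its knots at the origin and on the grid, and is within a factor $1+\delta$ of the optimal fit at every observation. Its loss therefore exceeds the minimum by at most $\epsilon/2$.

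The best such polygon is a shortest path in an acyclic graph of polynomial size. The nodes are the possible segments of nonnegative slope, each charged with the losses of the observations that it spans, excluding its left endpoint. Consecutive segments are joined when their slopes are in the required order. It suffices to evaluate each loss to within $\epsilon/(4N)$. □
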